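# PaTH Attention Obeys Weber's Law: The Positional Resolution of Accumulated Householder Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A position encoding tells attention how far apart two tokens are. Rotary position encoding (RoPE) does so with a fixed rotation per step. PaTH instead uses data-dependent Householder-like transformations, and no position index enters them. This paper determines how precisely a PaTH layer can measure distance across random text. For all weights and every head dimension, a layer with logit scale $R$ cannot distinguish $n$ intervening tokens from $n+s$, apart from parity, when $n$ is large and $s\ll n/R$. The threshold $n/R$ is attained. The expected attention at distance $n$ is $O(R^{3/2}/n)$, and the exponent $3/2$ is optimal. RoPE, in contrast, can isolate distance $n$ with $R=O(\log n)$. The results hold for independent tokens and, when the Householder coefficient is clipped below 2, for every mixing hidden Markov source. Finally, we show that the loss of a one-layer PaTH model is Lipschitz in the logarithm of the context length, and that converting a RoPE layer into a PaTH layer can require exponentially larger norms.

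## 1 Introduction

RoPE (Su et al., 2021) rotates a query by angles proportional to its distance from the key. A RoPE head can therefore attend to the token exactly $n$ steps back (Barbero et al., 2025). It can also behave in one way on contexts of length $n$ and quite differently on contexts of length $n+1$.

PaTH (Yang et al., 2025) replaces the rotation by a product of transitions $\mathbf H_t=\mathbf I-\beta_t\mathbf w_t\mathbf w_t^\top$, one for each intervening token. Yang et al. prove that one PaTH layer solves an $\mathsf{NC}^1$-complete problem. They also report that PaTH degrades gradually beyond its training length while RoPE fails abruptly, and that distilling RoPE models into PaTH gives mixed results. They note that a single reflection is not a rotation. However, a product of two reflections is one, and the effective transformation between distant tokens can be any rotation. It is thus unclear how much PaTH knows about distance.

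This work shows that a PaTH layer perceives distance as people perceive weight or duration: the smallest noticeable change is proportional to the magnitude. This is known as Weber's law. We identify the constant of proportionality as $\Theta(1/R)$, where $R$ is the logit scale. We also find the largest expected weight that a head can place at a large distance $n$, which is $\Theta(R^{3/2}/n)$. Neither bound depends on the head dimension or on how the vectors $\mathbf w_t$ are distributed.

The cause is that $\mathbf H_t$ is *symmetric*. After Gaussian noise is added, a query carried through PaTH's transitions is exactly a Gibbs sampler. The law of such a sampler changes slowly in logarithmic time, however slowly it mixes.

The law has a benefit and a cost. On stationary text, no choice of weights of moderate norm gives a one-layer PaTH model an abrupt length cliff. On the other hand, such a model cannot copy with a long fixed delay, which one small RoPE head can do.

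## 2 A Weber Law for PaTH

### 2.1 PaTH Layers on Random Text

A PaTH head computes
$$
\mathbf A_{tj}\propto\exp\big(\mathbf k_j^\top\mathbf H_{j+1}\cdots\mathbf H_t\,\mathbf q_t\big),\qquad \mathbf o_t=\sum_{j\le t}\mathbf A_{tj}\mathbf v_j,
$$
where $\|\mathbf w_t\|=1$ and $\beta_t\in[0,2]$. A layer has any number $h$ of heads, of any dimension. We scale keys and values to have norm at most 1, and let $R\ge1$ bound the norm of the concatenated query of all heads. For one head, $R$ is the usual bound on the logits. We measure the layer output in the norm $\|\mathbf o\|=\frac1h\sum_a\|\mathbf o^a\|$.

Text comes from a stationary Markov chain $(S_t)$ on a finite set, with stationary law $\pi>0$. The queries, keys, values and transitions at position $t$ are arbitrary functions of $S_t$. We assume one of two conditions.

**(a) One-step mixing.** For all states $y,y'$,
$$1/\tau\le \Pr(S_1=y'\mid S_0=y)/\pi(y')\le\tau .$$
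In this case we put $r=2$.

**(b) Mixing with clipping.** For some integer $\tau\ge1$ and all $y,y'$,
$$1/2\le \Pr(S_\tau=y'\mid S_0=y)/\pi(y')\le2,$$
and $\beta_t\le2-\gamma$ for some $\gamma\in(0,1]$. In this case we put $r=\tau$.

Independent, identically distributed (i.i.d.) tokens satisfy (a) with $\tau=1$. Every irreducible aperiodic chain satisfies the mixing part of (b). Replacing $S_t$ by a window of $W$ consecutive states increases $\tau$ by $W-1$. Hence (b) covers hidden Markov text, PaTH's short convolution, and any local network placed below the layer. Yang et al. already clip $\beta_t$, for numerical reasons.

Throughout, $C$ denotes constants that depend only on $\tau$ in case (a), and only on $\tau$ and $\gamma$ in case (b).

### 2.2 Resolution of the Layer Output

Consider an input of the form
$$\text{prefix}\quad\underbrace{S_1\;S_2\;\cdots\;S_n}_{\text{filler}}\quad\text{suffix},$$
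and let $\mathbf o$ be the layer output at the last position. Only the filler must come from the source. The prefix is any sequence determined by $(S_1,\omega)$ and the suffix is any sequence determined by $(S_n,\omega)$, where $\omega$ is independent randomness. Both may be empty, very long or adversarial.

A *test* is a function $\Psi(\mathbf o,S_1,S_n,\omega)\in[-1,1]$ that is 1-Lipschitz in $\mathbf o$. Let $E_n$ be its expectation when the filler has length $n$.

**Theorem 2.1.** *For every PaTH layer, prefix, suffix and test, every $n\ge1$, and every positive multiple $s$ of $r$,*
$$
|E_{n+s}-E_n|\le C\min\Big\{\Big(\frac{Rs}{n}\Big)^{1/3}+\Big(\frac{R^5}{n}\Big)^{1/6},\ \Big(\frac{R^2s}{n}\Big)^{1/4}\Big\}.
$$

The proof is in Appendix B. When $n\gg R^5$, the theorem says that inserting $o(n/R)$ tokens is invisible.

In case (a) the shift must be even, since $\mathbf H=-1$ records parity. In case (b) the restriction on $s$ can be dropped. Indeed, (b) also holds for $\tau+1$, so we may compare both $n$ and $n+s$ with $n+s(\tau+1)$.

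**The threshold is sharp.** A *probe* for a vector $\mathbf k$ is a prefix with identity transitions in which half the tokens have key $\mathbf k$ and value $1$, and half have key $-\mathbf k$ and value $-1$. As the probe gets longer, the output tends to $\tanh(\mathbf k^\top\mathbf u)$, where $\mathbf u$ is the query after all the later transitions have been applied.

For $n\ge2$, use an empty suffix, give every filler token the transition $\operatorname{diag}(1-1/n,1)$, and take
$$\mathbf q=R(1,1)/\sqrt2,\qquad \mathbf k=(1,-(1-1/n)^n)/\sqrt2 .$$
Then $\mathbf k^\top\mathbf u=0$ at filler length $n$. At length $n+s$ with $s\ge n/R$, we have $\mathbf k^\top\mathbf u\le-\frac R8(1-e^{-1/R})\le-\frac1{16}$. A long enough probe therefore gives $|E_{n+s}-E_n|\ge1/20$ for the test $\Psi=\mathbf o$.

### 2.3 Attention at a Fixed Distance

Now let the whole input come from the source. Bounded logits alone give $\mathbf A_{t,t-n}\le e^{2R}/n$. This says nothing when $R\ge\log n$, the scale at which attention can select single tokens. For PaTH the dependence on $R$ is polynomial.

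**Theorem 2.2.** *For every PaTH head and all $t>n\ge1$,*
$$
\mathbb E\,\mathbf A_{t,t-n}\le C\,\frac{R^2\log(2R)}{n},\qquad\text{and}\qquad \mathbb E\,\mathbf A_{t,t-n}\le C\,\frac{R^{3/2}}{n}\quad\text{if } n\ge R^{9/2}.
$$
*Conversely, for every $R\ge1$ and every integer $N\ge e^{2R}$, there are an i.i.d. source, a PaTH head and an $n\in[N,8N]$ with $\mathbb E\,\mathbf A_{n+1,1}\ge cR^{3/2}/n$, where $c>0$ is absolute.*

This is also proved in Appendix B.

**Extension: forget gates.** PaTH-FoX multiplies the unnormalized weights by the accumulated gates of Lin et al. (2025). These factors do not increase with distance. The gated weight at distance $n$ is thus at most the ungated weight in a context of length $n+1$, so both upper bounds of Theorem 2.2 hold for PaTH-FoX.

## 3 PaTH as the Mean of a Gibbs Sampler

### 3.1 Background & Notation

Read the source backwards from position $t$, writing $Y_m=S_{t-m}$. This is a Markov chain, whose kernel we call $K$. Conditions (a) and (b) are invariant under time reversal. Stack the transitions of all heads into a symmetric block-diagonal matrix $\mathbf H(y)$, and define the *transported query* by
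$$\mathbf u_0=\mathbf q_t,\qquad \mathbf u_{m+1}=\mathbf H(Y_m)\mathbf u_m .$$
A head's logit at distance $m$ is the inner product of its key with its block of $\mathbf u_m$.

**Adding noise.** Let $G,G_0,G_1,\dots$ be independent standard Gaussian vectors. For $\sigma>0$, put
$$
X_0=\mathbf u_0/\sigma+G,\qquad X_{m+1}=\mathbf H(Y_m)X_m+(\mathbf I-\mathbf H(Y_m)^2)^{1/2}G_m. \tag{1}
$$
By induction, given the whole sequence $Y$, the vector $X_m$ has law $\mathcal N(\mathbf u_m/\sigma,\mathbf I)$. For $\beta=1$, step (1) resamples the component of $X_m$ along $\mathbf w$. For other $\beta$, it is the relaxed Gibbs step of Adler (1981).

**Operators.** The chain $(Y_m,X_m)$ preserves $\nu=\pi\otimes\mathcal N(0,\mathbf I)$. Its Markov operator is $P=MK$, where $K$ acts on the variable $y$ and
$$Mf(y,x)=\mathbb E f\big(y,\mathbf H(y)x+(\mathbf I-\mathbf H(y)^2)^{1/2}G\big).$$
For each $y$, products of Hermite polynomials in an eigenbasis of $\mathbf H(y)$ diagonalize $M$. The eigenvalues are products of powers of the eigenvalues of $\mathbf H(y)$. Hence $M$ is a self-adjoint contraction on $L^2(\nu)$, and in case (b) its spectrum lies in $[-1+\gamma,1]$.

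### 3.2 Nearby Distances Have Nearby Laws

Call a contraction $T$ on complex $L^2(\nu)$ *$\kappa$-damped* if
$$|\langle f-Tf,f\rangle|\le\kappa\,(\|f\|^2-\|Tf\|^2)\quad\text{for all } f .$$
Such an operator cannot move a function without shrinking it. A nontrivial rotation is not damped.

**Lemma 3.1.** *The operator $P^r$ is $\kappa$-damped, with $\kappa=2\tau$ in case (a) and $\kappa=28\tau/\gamma$ in case (b).*

An $L^2$ estimate is not enough, because the initial density in (1) can have $L^2$ norm $e^{R^2/2\sigma^2}$. We therefore pass to $L^p$ and track the dependence on $p$.

**Lemma 3.2.** *Let $T$ be a $\kappa$-damped Markov operator that preserves a probability measure. For all $p\ge2$ and $j\ge1$,*
$$\|(I-T)T^j\|_{L^p\to L^p}\le C_\kappa\min\{p/j,\ \sqrt p/j+p^3/j^2\}.$$

Both lemmas are proved in Appendix A. Write $g^\sigma(y,\mathbf u)=\mathbb E\,g(y,\mathbf u+\sigma G)$.

**Proposition 3.3.** *Start from any $Y_0$ and any $\mathbf u_0$ with $\|\mathbf u_0\|\le R$. Let $0<\sigma\le R$ and $\lambda=R/\sigma$. For bounded measurable $g$ and $m\ge1$,*
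$$
|\mathbb E g^\sigma(Y_{m+r},\mathbf u_{m+r})-\mathbb E g^\sigma(Y_m,\mathbf u_m)|\le C\|g\|_\infty\min\Big\{\frac{\lambda^2}m,\ \frac\lambda m+\frac{\lambda^6}{m^2}\Big\}.
$$

*Proof.* We may assume $m\ge2r$. Let $p=1+\lambda^2$, with conjugate exponent $p'=1+\lambda^{-2}$. The density of $\mathcal N(\mathbf z,\mathbf I)$ relative to $\mathcal N(0,\mathbf I)$ has $L^{p'}$ norm $e^{(p'-1)\|\mathbf z\|^2/2}$. This is at most $e^{1/2}$ when $\|\mathbf z\|\le\lambda$.

Given $Y_r$, the law of $X_r$ is a mixture of such Gaussians. Also $\Pr(Y_r=y)\le C\pi(y)$. So $(Y_r,X_r)$ has a density $\varphi$ relative to $\nu$ with $\|\varphi\|_{p'}\le C$.

With $f(y,x)=g(y,\sigma x)$, the quantity to be bounded equals $|\int\varphi\,P^{m-r}(I-P^r)f\,d\nu|$. Since $P$ contracts $L^p$, the claim follows from Hölder's inequality and Lemma 3.2, with $T=P^r$ and $j=\lfloor m/r\rfloor-1$. ∎

### 3.3 Discussion

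**Accumulation and randomness do not suffice.** Let each i.i.d. filler token rotate the plane by $\theta=n^{-2/3}$ or by $0$, with equal probability, and let $R=1$. At filler length $n+s\le2n$, the total angle is $\theta(n+s)/2+o(1)$ in probability. A suitable probe then outputs $\tanh 1+o(1)$ at $s=0$ and $-\tanh1+o(1)$ at $s\approx2\pi n^{2/3}$. Thus Theorem 2.1 fails for accumulated random rotations. In particular, it fails for PaTH with two reflections per token, an extension that Yang et al. suggest.

**Clipping cannot be removed from (b).** Take the chain in which state $0$ moves to $0$ or $1$ with equal probability, and $1\to2\to0$. Let $\mathbf H(0)=\mathbf I$, and let $\mathbf H(1),\mathbf H(2)$ be reflections whose product rotates by $\theta=n^{-2/3}$. The prefix and suffix can complete any pair cut by the ends of the filler. The number of pairs is $n/4+O(\sqrt n)$ in probability, so a probe again detects a shift of order $n^{2/3}$.

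## 4 Consequences

**A RoPE baseline.** Let the tokens be independent uniform signs $x_t$, and let $\mathbf v_t=x_t$. Draw $J=O(\log n)$ frequencies uniformly from $[0,2\pi)$, and put $\psi(m)=\frac1J\sum_j\cos(\theta_jm)$. By Hoeffding's inequality, some draw has $|\psi(m)|\le1/10$ for all $1\le|m|\le3n$.

Constant keys and queries realize the logit $\frac R2[\psi(m-n)+\frac12\psi(m)]$ at distance $m$. The bracket is at least $0.95$ at $m=n$, lies in $[0.4,0.6]$ at $m=0$, and is at most $0.15$ at every other $m\le 3n$. With $R=O(\log n)$, the head therefore outputs
$$
x_t\ \text{ for } t\le n,\qquad x_{t-n}\ \text{ for } n<t\le3n, \tag{2}
$$
up to error $1/n$.

### 4.1 Length Extrapolation

For the head (2), the expected loss $\mathbb E|\mathbf o_t-x_t|$ jumps from about 0 to about 1 in a single step. PaTH admits no such jump. Let $\mathcal L(t)$ be the expectation of a loss that depends on $(\mathbf o_t,S_t,S_{t+1})$ and is $\Lambda$-Lipschitz in $\mathbf o_t$. The loss may include the output projection, the MLP and the unembedding.

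**Corollary 4.1.** *For a PaTH or PaTH-FoX layer and all $L\ge N\ge R^{9/2}$,*
$$|\mathcal L(L)-\mathcal L(N)|\le C\Lambda R^{3/2}\log(L/N).$$
*With $R^2\log(2R)$ in place of $R^{3/2}$, this holds for all $L\ge N\ge1$.*

*Proof.* By stationarity, we can obtain a context of length $t+1$ from one of length $t$ by adding an older token. This moves each head's output by at most twice the weight of that token. Apply Theorem 2.2 and sum over $N\le t<L$. ∎

### 4.2 The Cost of Converting RoPE into PaTH

The first stage of the conversion in Yang et al. fits each PaTH layer to a RoPE layer in mean squared error. The head (2) is a hard teacher for this stage.

**Corollary 4.2.** *Let the tokens be independent uniform signs. Let $S_t$ be the current token, or a fixed window of recent tokens if $\beta_t$ is clipped. Let $\hat y_t=\hat y(\mathbf o_t,S_t)\in[-1,1]$ be $\Lambda$-Lipschitz in the output of a PaTH layer, with $\Lambda\ge1$. Then*
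$$\frac1n\sum_{t=2n+1}^{3n}\mathbb E[\hat y_t\,x_{t-n}]\le C\Big(\frac{\Lambda^4R^2}{n}\Big)^{1/6}.$$

*Proof.* Put $J=\lceil(n/(\Lambda^4R^2))^{1/3}\rceil$. We may assume $n\ge\Lambda^4R^2$ and $rJ\le n/2$, since otherwise the claim is trivial. Fix $t$ and regard the last $\lfloor n/2\rfloor$ positions as filler. For $0\le j<J$, the bit $x_{t+jr-n}$ lies in the prefix, so $\hat y\,x_{t+jr-n}/\Lambda$ is a test. Theorem 2.1 gives
$$\mathbb E[\hat y_{t+jr}\,x_{t+jr-n}]\le\mathbb E[\hat y_t\,x_{t+jr-n}]+C\Lambda(R^2J/n)^{1/4}.$$
By Bessel's inequality, the first term on the right averages to at most $J^{-1/2}$ over $j$. Now average over $t$, at a boundary cost of $O(rJ/n)$. All three terms are within the stated bound. ∎

The mean squared error on these positions is thus $1-o(1)$, that of predicting zero, whenever $\Lambda^4R^2=o(n)$. The teacher has $\Lambda=1$ and $R=O(\log n)$.

## 5 Related Work

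**Length extrapolation.** The closest work is Godavarti (2026). It shows that products of i.i.d. orthogonal steps decorrelate under a spectral gap, and that they suppress distant tokens under a further mixing condition, which is left unverified for learned PaTH weights. That analysis treats rotations and reflections alike. Ours needs no gap or mixing of the transitions, covers non-orthogonal steps and dependent tokens, and separates reflections from rotations. Izzo et al. (2025) bound the training length needed to identify a transformer whose position terms are periodic or local.

**Positional precision.** Fixed-offset RoPE heads are known (Barbero et al., 2025; Jerad et al., 2026), and (2) is a variant of them. Banks of real exponential decays have been used to model Weber's law for time (Shankar and Howard, 2012). Ran-Milo et al. (2024) prove that real diagonal state-space models need very large dimension or parameters to implement a delay. Both results concern linear memories with fixed, commuting transitions. Here the transitions are data-dependent and noncommuting, and they feed a softmax.

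**Time regularity of Markov chains.** The link between relaxation methods and Gaussian Gibbs samplers is classical (Adler, 1981; Goodman and Sokal, 1989). Conditions close to damping appear in Delyon and Delyon (1999) and Dungey (2007). Blunck (2001) transfers $O(1/j)$ regularity from $L^2$ to $L^p$ by interpolation. Liskevich and Perelmuter (1995) obtain an analyticity angle of order $p^{-1/2}$ for symmetric semigroups. Lemma 3.2 follows their numerical-range approach, but treats nonreversible chains in discrete time.

## 6 Limitation

Our results concern one global attention layer and are averages over the filler. We do not expect them to hold at arbitrary depth, since a lower layer can compute parity and let a higher layer alternate two reflections, as in Grazzi et al. (2025). Corollary 4.1 excludes jumps, but it does not promise low loss far beyond the training length. The sharp bounds require $n\ge\mathrm{poly}(R)$, and the constants are not optimized, so they give no numerical predictions for trained models. The lower bound in Theorem 2.2 uses reflections in dimension $e^{\Theta(R)}$ with $R\le\frac12\log n$. The exponent may be smaller under clipping, in low dimension, or for larger $R$.

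## 7 Conclusion

Across random text, a PaTH layer resolves a large distance $n$ to within $\Theta(n/R)$, and it places expected weight $O(R^{3/2}/n)$ there. Both bounds are sharp, and both come from the symmetry of the transitions. This symmetry rules out abrupt length cliffs and obstructs layerwise conversion from RoPE.

## A Time Regularity of the Gibbs Sampler

### A.1 Proof of Lemma 3.1

Let $\Pi$ average the variable $y$ against $\pi$. It is an orthogonal projection with $K\Pi=\Pi K=\Pi$. Write $f^\perp=f-\Pi f$. If $K^j\ge\epsilon\Pi$ entrywise, then $K^j=\epsilon\Pi+(1-\epsilon)K'$ for a Markov kernel $K'$ preserving $\pi$. Hence $\|K^jf^\perp\|\le(1-\epsilon)\|f^\perp\|$.

**Case (a).** With $\rho=1-1/\tau$,
$$|\langle f-Kf,f\rangle|\le(1+\rho)\|f^\perp\|^2=\tau(1-\rho^2)\|f^\perp\|^2\le\tau(\|f\|^2-\|Kf\|^2).$$
So $K$ is $\tau$-damped. For $g=Mf$, self-adjointness gives
$$\langle f-MKMf,f\rangle=\|f\|^2-\|g\|^2+\langle g-Kg,g\rangle .$$
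The modulus is at most $\tau(\|f\|^2-\|Kg\|^2)$, so $MKM$ is also $\tau$-damped.

Since $P^2=(MKM)K$, it remains to show that a product $T_2T_1$ of $\kappa$-damped contractions is $2\kappa$-damped. Let $g=T_1f$, $\mathcal E_1=\|f\|^2-\|g\|^2$ and $\mathcal E_2=\|g\|^2-\|T_2g\|^2$. Then $\|f-g\|^2\le2\operatorname{Re}\langle f-g,f\rangle\le2\kappa\mathcal E_1$, and likewise $\|g-T_2g\|^2\le2\kappa\mathcal E_2$. Therefore
$$\langle f-T_2g,f\rangle=\langle f-g,f\rangle+\langle g-T_2g,g\rangle+\langle g-T_2g,f-g\rangle$$
has modulus at most $2\kappa(\mathcal E_1+\mathcal E_2)$.

**Case (b).** Put $f_0=f$. For $1\le i\le\tau$, put $g_i=Kf_{i-1}$, $f_i=Mg_i$ and $e_i=f_i-g_i$. Let $\mathcal E=\|f\|^2-\|f_\tau\|^2$, which is the sum of the drops in squared norm over all $2\tau$ steps. Let $\eta=\sqrt{2\tau\mathcal E/\gamma}$.

For $z$ in the spectrum of $M$, we have $1-z\le(1-z^2)/\gamma$ and $(1-z)^2\le2(1-z)$. Hence
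$$\sum_i|\langle e_i,g_i\rangle|\le\mathcal E/\gamma,\qquad\sum_i\|e_i\|^2\le2\mathcal E/\gamma,\qquad\sum_i\|e_i\|\le\eta .$$

Define a seminorm by $[g]^2=\|g\|^2-\|Kg\|^2$. Telescoping gives $\sum_{i\ge0}[K^ig]^2\le\|g\|^2$. Since $f_i=K^if+\sum_{j\le i}K^{i-j}e_j$, the triangle inequality in $\ell^2$ gives
$$
\tfrac{\sqrt3}2\|f^\perp\|\le\Big(\sum_{i<\tau}[K^if]^2\Big)^{1/2}\le\Big(\sum_{i<\tau}[f_i]^2\Big)^{1/2}+\sum_j\|e_j\|\le\sqrt{\mathcal E}+\eta .
$$
Thus $\|f^\perp\|\le2\eta$, and every $f_i$ and $g_i$ is within $3\eta$ of $\Pi f$.

Each $g_i-f_{i-1}$ is orthogonal to $\Pi f$, so
$$|\langle f-f_\tau,\Pi f\rangle|\le\sum_i|\langle e_i,\Pi f\rangle|\le\mathcal E/\gamma+3\eta^2 .$$
Also $|\langle f-f_\tau,f^\perp\rangle|\le5\eta\cdot2\eta$. The total is at most $14\eta^2=28\tau\mathcal E/\gamma$. ∎

### A.2 Proof of Lemma 3.2

Here $\lesssim$ hides constants that depend only on $\kappa$. Put $\Delta=I-T$.

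**Step 1: scalar inequalities.** For complex $z$ and an integer $N\ge1$, let
$$z^*=|z|^{p-2}\bar z,\qquad \hat z_N=|z|^{p/2}e^{iN\arg z},\qquad\hat z=\hat z_1 .$$
For complex $a,b$, let $\theta\in[-\pi,\pi]$ be the argument of $b\bar a$, and set
$$x=|\hat a|,\quad y=|\hat b|,\quad\mu=\min(x,y),\quad\delta=|x-y|,\quad\rho=x^{2-2/p}y^{2/p}.$$
Then $ba^*=\rho e^{i\theta}$, and both $\rho$ and $xy$ lie in $[\mu^2,(\mu+\delta)^2]$. Define
$$B(b,a)=|b|^p-|a|^p-p\operatorname{Re}\big((b-a)a^*\big),\qquad Q_N=\delta^2+N^2\rho(1-\cos\theta).$$

We have $B(b,a)=y^2+(p-1)x^2-p\rho\cos\theta$. The weighted AM–GM inequality gives $p\rho\le2xy+(p-2)x^2$. Hence
$$Q_N\le B(b,a)\quad\text{if }N^2\le p. \tag{3}$$

Next, $|\hat a_N-\hat b_N|^2=\delta^2+2xy(1-\cos N\theta)$. Using $(\mu+\delta)^2\le2\mu^2+2\delta^2$ and $1-\cos N\theta\le N^2(1-\cos\theta)$, we get
$$|\hat a_N-\hat b_N|^2\lesssim Q_N,\qquad Q_1\lesssim|\hat a-\hat b|^2. \tag{4}$$

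We also have $|N\sin\theta-\sin N\theta|\le N^2\theta^2$ and
$$|\rho-xy|\,|\sin N\theta|\le(2\mu\delta+\delta^2)|\sin N\theta|\le2\delta^2+\mu^2N^2\theta^2 .$$
Since $\theta^2\lesssim1-\cos\theta$, these give
$$|N\rho\sin\theta-xy\sin N\theta|\lesssim Q_N. \tag{5}$$

Finally, with $w=\max(|a|,|b|)^{p/2-1}$,
$$w|a-b|\lesssim|\hat a-\hat b|,\qquad|a^*-b^*|\lesssim w|\hat a-\hat b|. \tag{6}$$
To check (6), reduce by symmetry and scaling to $a=1$ and $b=te^{i\theta}$ with $t\le1$. For $v\in[0,1]$, the quantity $|1-ve^{i\theta}|$ is comparable to $(1-v)+|\theta|$. Now use $1-t\le1-t^{p/2}$ and $1-t^{p-1}\le2(1-t^{p/2})$.

Since $B\ge0$ and $B(b,a)+B(a,b)=p\operatorname{Re}((a-b)(a^*-b^*))$, inequality (6) implies
$$B(b,a)/p\le|a-b|\,|a^*-b^*|\lesssim|\hat a-\hat b|^2. \tag{7}$$

**Step 2: continuous time.** Let $(U_0,U_1)$ be a stationary step of $T$. For $f\in L^p$, put $a=f(U_0)$, $b=f(U_1)$ and
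$$\Gamma=\int(\Delta f)f^*=\mathbb E(a-b)a^* .$$
Stationarity gives $\operatorname{Re}\Gamma=\mathbb EB(b,a)/p$. Also $\operatorname{Im}\Gamma=-\mathbb E\rho\sin\theta$.

For $g=\hat f_N$, damping gives
$$|\mathbb E\,xy\sin N\theta|\le|\langle\Delta g,g\rangle|\le\kappa(\|g\|_2^2-\|Tg\|_2^2)\le2\kappa\operatorname{Re}\langle\Delta g,g\rangle=\kappa\,\mathbb E|\hat a_N-\hat b_N|^2 .$$
By (4) and (5),
$$|\operatorname{Im}\Gamma|\lesssim\mathbb EQ_N/N. \tag{8}$$
Taking $N=\lfloor\sqrt p\rfloor$ and using (3), we obtain $|\operatorname{Im}\Gamma|\lesssim\sqrt p\operatorname{Re}\Gamma$.

Thus $\operatorname{Re}(z\Gamma)\ge0$ for every $f$ whenever $|\arg z|\le c_\kappa/\sqrt p$. Differentiating $\|e^{-tz\Delta}f\|_p^p$ in $t$ shows that $e^{-z\Delta}$ contracts $L^p$ on this sector. Cauchy's estimate at $z=j$ yields
$$\|\Delta e^{-j\Delta}\|_{p\to p}\lesssim\sqrt p/j. \tag{9}$$

**Step 3: a coarse bound in discrete time.** Let $u=Tf(U_0)=\mathbb E[b\mid U_0]$, and let $\mathcal E=\|f\|_p^p-\|Tf\|_p^p=\mathbb EB(b,u)$. Put $g=\hat f$. Since $\hat u$ is a function of $U_0$, inequalities (3) and (4) and damping give
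$$\mathcal E\gtrsim\mathbb E|\hat b-\hat u|^2\ge\|g\|_2^2-\|Tg\|_2^2\gtrsim\operatorname{Re}\langle\Delta g,g\rangle=\tfrac12\mathbb E|\hat a-\hat b|^2 .$$
Hence $\mathbb E|\hat a-\hat u|^2\lesssim\mathcal E$. Moreover $|\Gamma|\lesssim\mathcal E$, by (7) for the real part, and by (4) and (8) with $N=1$ for the imaginary part. As $\Gamma=\mathbb E(a-u)a^*$, another use of (7) gives $|\mathbb E(a-u)u^*|\lesssim\mathcal E$.

Let $|\zeta|\le1/p$. On the segment from $u$ to $u+\zeta(a-u)$, the Hessian of $|z|^p$ has norm at most $e^2p^2\max(|a|,|u|)^{p-2}$. Taylor's theorem and (6) give
$$
\|Tf+\zeta\Delta f\|_p^p-\|Tf\|_p^p\lesssim p|\zeta|\,|\mathbb E(a-u)u^*|+p^2|\zeta|^2\,\mathbb E|\hat a-\hat u|^2\lesssim p|\zeta|\,\mathcal E .
$$
So $T+\zeta\Delta$ contracts $L^p$ for all complex $|\zeta|\le c_\kappa/p$. Cauchy's estimate for $(T+\zeta\Delta)^{j+1}$ at $\zeta=0$ yields
$$\|\Delta T^j\|_{p\to p}\lesssim p/j. \tag{10}$$

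**Step 4: comparison.** We compare $T^j$ with $e^{-j\Delta}$, in the manner of Chernoff (1968). Taylor's formula gives $e^{-\Delta}-T=\Delta^2\int_0^1(1-t)e^{-t\Delta}dt$. Telescoping then gives $e^{-j\Delta}-T^j=\Delta^2V$ with $\|V\|_{p\to p}\le j/2$. Hence
$$\Delta T^{4j}=T^{3j}\Delta e^{-j\Delta}-(\Delta T^j)^3V .$$
By (9) and (10), its norm is $\lesssim\sqrt p/j+p^3/j^2$. Since $\|\Delta T^j\|_{p\to p}$ is at most 2 and does not increase with $j$, the bound extends to all exponents. ∎

## B Positional Resolution of PaTH

### B.1 Proof of Theorem 2.1

Let $\eta$ be the minimum in the statement. We may assume $\eta\le1/8$, and then $1\le s\le\eta n$. Put $b=\lceil\eta n\rceil\le2\eta n$. Fix $\omega$, and index the filler backwards as $Y_0,Y_1,\dots$. Let $\mathbf u_0$ be the query after the suffix transitions have been applied.

**Masking a window.** Choose $i$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$. In the shorter input, remove the filler positions $i\le m<i+b$ from the softmax but keep their transitions. In the longer input, do the same for $i\le m<i+b+s$.

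Masking moves a head's output by at most twice the attention mass removed. Each position is masked with probability $O(\eta)$. Hence $E_n$ and $E_{n+s}$ each change by $O(\eta)$.

**A common function.** Condition on $i$ and $Y_0,\dots,Y_i$. This fixes the suffix, all logits and values nearer than the window, and $\mathbf u_i$. Beyond the window, both inputs have $n-i-b\ge1$ filler positions and then the prefix.

Let $F(y,\mathbf u)$ be the expected test value when this far part starts in state $y$ with transported query $\mathbf u$. It is defined for every $\mathbf u$, and $|F|\le1$. By the Markov property, the two masked expectations are
$$\mathbb EF(Y_{i+b},\mathbf u_{i+b})\qquad\text{and}\qquad\mathbb EF(Y_{i+b+s},\mathbf u_{i+b+s}).$$

**Smoothing.** Replacing $\mathbf u$ by $\mathbf u+\eta G$ adds to each logit a centered Gaussian $\xi_j$ of variance at most $\eta^2$. A head's weights $\alpha_j$ become $\alpha_j'=\alpha_je^{\xi_j}/\sum_l\alpha_le^{\xi_l}$, and
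$$\mathbb E\sum_j|\alpha'_j-\alpha_j|\le2\sum_j\alpha_j\,\mathbb E|e^{\xi_j}-1|=O(\eta).$$
Thus $\|F^\eta-F\|_\infty=O(\eta)$, however long the prefix is.

**Lengthening the window.** Apply Proposition 3.3 from the initial condition $(Y_i,\mathbf u_i)$, with $\sigma=\eta$ and $\lambda=R/\eta$, at $m=b,b+r,\dots,b+s-r$.

If $\eta$ is the first expression in the minimum, then $b\ge\lambda^5$. The two expectations of $F^\eta$ then differ by at most
$$Cs\lambda/b\le CRs/(\eta^2n)\le C\eta .$$
If $\eta$ is the second expression, they differ by at most $Cs\lambda^2/b\le CR^2s/(\eta^3n)=C\eta$. ∎

### B.2 Upper Bounds in Theorem 2.2

We may assume $n\ge16r$. Let $\ell_m=\mathbf k(Y_m)^\top\mathbf u_m\in[-R,R]$ and $\alpha_m=e^{\ell_m}/\sum_{l=0}^ne^{\ell_l}$. Then $\mathbf A_{t,t-n}\le\alpha_n$.

**Noisy logits.** Let $\chi$ be the odd function with $\chi(z)=z$ on $[0,R]$ and $\chi(z)=R+\tanh(z-R)$ for $z>R$. It is twice continuously differentiable, with $|\chi|\le2R$ and $|\chi'|,|\chi''|\le1$. Run (1) with $\sigma=1$, put $\tilde\ell_m=\chi(\mathbf k(Y_m)^\top X_m)$, and define $\tilde\alpha_m$ from these logits.

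Given $Y$, we have $|\tilde\ell_m-\ell_m|\le|\xi_m|$ for centered Gaussians $\xi_m$ of variance at most 1. Hence
$$\log\tilde\alpha_n\ge\log\alpha_n-|\xi_n|-\log\sum_m\alpha_me^{|\xi_m|}.$$
Jensen's inequality, applied conditionally on $Y$, gives $\mathbb E\alpha_n\le C\,\mathbb E\tilde\alpha_n$.

**Reduction to a shift.** Let $\Phi(i,j)=\mathbb E\log\sum_{m=i}^je^{\tilde\ell_m}$, and let $i$ be a multiple of $r$ in $[n/4,n/2]$. Drop the terms $m<i$ from the denominator of $\tilde\alpha_n$ and use $1-z\le-\log z$. This gives
$$
\begin{aligned}
\mathbb E\tilde\alpha_n&\le\Phi(i,n)-\Phi(i,n-r)\\
&=[\Phi(i,n)-\Phi(i-r,n-r)]+[\Phi(i-r,n-r)-\Phi(i,n-r)].
\end{aligned}\tag{11}
$$
There are at least $n/(8r)$ choices of $i$. Summed over them, the second bracket telescopes to at most $4R+\log4$. Its average is therefore at most $CR/n$.

The first bracket equals $\mathbb EF^1(Y_i,\mathbf u_i)-\mathbb EF^1(Y_{i-r},\mathbf u_{i-r})$, where
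$$F(y,x)=\mathbb E\Big[\log\frac1{n-i+1}\sum_{m=0}^{n-i}e^{\tilde\ell_m}\ \Big|\ Y_0=y,\ X_0=x\Big].$$

**Decomposition into scales.** We have $|F|\le2R$. For fixed states and noise, $\tilde\ell_m=\chi(\mathbf b_m^\top x+c_m)$ with $\|\mathbf b_m\|\le1$. Let $p_m$ be the softmax weights of these $n-i+1$ logits. The Laplacian in $x$ of the logarithm above is
$$\sum_mp_m(\chi''+\chi'^2)\|\mathbf b_m\|^2-\Big\|\sum_mp_m\chi'\,\mathbf b_m\Big\|^2\in[-2,2].$$
The heat equation therefore gives $\|F-F^\sigma\|_\infty\le\sigma^2$.

Let $\sigma_j=2^{j/2}$ and $J=\lfloor\log_2R\rfloor$. Since $(F^\sigma)^\sigma=F^{\sqrt2\sigma}$,
$$F^1=\sum_{j=0}^{J-1}(F-F^{\sigma_j})^{\sigma_j}+F^{\sigma_J}.$$
Also $\|F\|_\infty\le4\sigma_J^2$. Apply Proposition 3.3 to each term, at $m=i-r\ge n/8$. The first bracket in (11) is at most
$$C\sum_{j=0}^J\sigma_j^2\min\Big\{\frac{R^2}{\sigma_j^2n},\ \frac R{\sigma_jn}+\frac{R^6}{\sigma_j^6n^2}\Big\}.$$
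The first option sums to at most $CR^2\log(2R)/n$. Since $\sigma_J\le\sqrt R$, the second sums to at most $C(R^{3/2}/n+R^6/n^2)$, which is $O(R^{3/2}/n)$ when $n\ge R^{9/2}$. ∎

### B.3 Lower Bound in Theorem 2.2

Uniform attention handles bounded $R$, so let $R$ be large. Put $D=\lfloor R/2\rfloor$ and $\epsilon=D/(4N)\le e^{-R}$.

**The head.** Index the coordinates by the vertices of a complete binary tree of depth $D$. A token consists of an instruction and an independent uniform leaf label $l$. Its key is $\mathbf e_l$ and its query is $R\,\mathbf e_{\rm root}$.

Each edge $\{v,v'\}$ is the instruction with probability $\epsilon$. In that case $\beta=2$ and $\mathbf w=(\mathbf e_v-\mathbf e_{v'})/\sqrt2$, which swaps the two coordinates. With the remaining probability, $\beta=0$.

Then $\mathbf u_m=R\,\mathbf e_{V_m}$, where $V_m$ is a walk from the root that crosses each incident edge with probability $\epsilon$. The logit $\ell_m$ is $R$ if $V_m$ equals the label at distance $m$, and $0$ otherwise. Put $Z_m=\sum_{j\le m}e^{\ell_j}$.

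**Reaching a leaf.** The time $T$ at which the walk first reaches a leaf is a sum of $D$ independent passage times between consecutive depths. Each has mean at least $1/(2\epsilon)$. Each is dominated by the time to reach $+1$ for a walk on $\mathbb Z$ that steps up with probability $2\epsilon$ and down with probability $\epsilon$. That time has mean $1/\epsilon$ and variance at most $3/\epsilon^2$. Hence
$$D/(2\epsilon)\le\mathbb ET\le D/\epsilon,\qquad\operatorname{Var}T\le4D/\epsilon^2 .$$
Put $n_1=\lfloor\mathbb ET-4\sqrt D/\epsilon\rfloor$ and $n_2=\lceil\mathbb ET+5\sqrt D/\epsilon\rceil$. For large $R$, we have $N\le n_1<n_2\le8N$ and $n_2-n_1\le40N/\sqrt D$.

**Growth of the normalizer.** By Chebyshev's inequality, $|T-\mathbb ET|<4\sqrt D/\epsilon$ with probability at least $3/4$. Independently, with probability at least $1/2$, the walk occupies its first leaf for $\lceil1/(2\epsilon)\rceil$ consecutive times. The labels are independent of the walk. So, by Chebyshev's inequality again, at least $2^{-D}/(4\epsilon)$ of the labels at those times match, with conditional probability at least $1/2$.

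All three events occur with probability at least $3/16$. When they do, $Z_{n_1}=n_1+1\le2D/\epsilon$ and
$$Z_{n_2}/Z_{n_1}\ge e^R2^{-D}/(8D)\ge e^{R/2}.$$

For $m>n_1\ge e^R$ we always have $1\le Z_m/Z_{m-1}\le2$, so $e^{\ell_m}/Z_m\ge\frac12\log(Z_m/Z_{m-1})$. Therefore
$$\sum_{n_1<m\le n_2}\mathbb E\,\mathbf A_{m+1,1}\ge\tfrac12\,\mathbb E\log(Z_{n_2}/Z_{n_1})\ge\frac{3R}{64}.$$
The sum has at most $40N/\sqrt D$ terms. One of them, say at $m=n$, is thus at least $cR^{3/2}/N\ge cR^{3/2}/n$. By continuity, the bound persists when the coefficients $\beta$ are moved slightly into the open interval $(0,2)$. ∎
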